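# Anti-Concentration of the Largest Eigenvalue of an Arbitrary Gaussian Matrix, with a Test for Cross-Sectional Uncorrelatedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a $p\times p$ real symmetric matrix whose entries are jointly Gaussian, with arbitrary means and an arbitrary, possibly singular, covariance. We show that, to the right of $a=\lambda_1(EG)$, the largest eigenvalue $\lambda_1(G)$ has a density bounded by

$$\frac{M(p\log p)^{2/3}}{x-a},$$

where $M$ is an absolute constant. Hence, up to a factor $(\log p)^{2/3}$, no centred Gaussian matrix has a spectral norm with relative fluctuations below the Tracy–Widom scale $p^{-2/3}$. We apply this to the sample covariance matrix $S$ of $p$ stationary time series observed at $n$ dates. Under bounded moments, geometric mixing and a nondegeneracy condition, $\sqrt n\,\|S-ES\|$ is approximated in Kolmogorov distance by the norm of a Gaussian matrix when $p\to\infty$ and $p\le n^{3/7-\delta}$. The exponent $3/7$ is optimal. Under the same conditions we obtain a spectral test of cross-sectional uncorrelatedness with asymptotically exact size.

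AMS subject classifications: 60B20, 60G15, 62H15, 62M10.

Key words: Anti-concentration, Gaussian approximation, Largest eigenvalue, Panel data, Sample covariance matrix.

## 1. Introduction

Much attention has been paid to the spectrum of a sample covariance matrix $S$ whose dimension $p$ grows more slowly than the sample size $n$. Bai and Yin [2] found the semicircle law in this regime. Pan and Gao [18] identified the limiting spectral distribution of $\sqrt{n/p}\,(S-T)$ for a general population matrix $T$. Their aim was a spectral test of whether $p$ serially dependent time series are cross-sectionally uncorrelated. Their theorem assumes independent observations, and they left the null distribution of their statistic open; see [3] for related work on Wigner matrices.

We approach that testing problem through the spectral norm, which responds even to a single common factor. For a dependent panel, $\sqrt n(S-T)$ resembles a Gaussian matrix whose covariance involves all autocovariances and fourth cumulants of the panel. This covariance has no usable structure, and it is singular once the diagonal of $S$ is deleted. Any distributional approximation must be accurate at the scale on which the norm fluctuates. This leads to a basic question: *how small can the fluctuations of the norm of a Gaussian matrix be?*

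For the Gaussian orthogonal ensemble (GOE), the relative fluctuations have order $p^{-2/3}$ [23]. This behaviour extends to many models under structural assumptions [1, 6, 24]. Without such assumptions, the best bound known to us has order $p^{-1}$. It follows by rescaling all the entries, as in [5]. The anti-concentration inequality for Gaussian suprema in [7] also gives only $p^{-1}$ when applied to the GOE.

For independent observations, Gaussian approximations of $\|S-T\|$ have been obtained for $p$ up to about $n^{1/9}$ [11], for effective rank $o(n^{1/6})$ [10], and under polynomial eigenvalue decay [15]; see the summary in [24]. For serially dependent panels there are LM tests of independence [12] and entrywise maximum tests [25].

The paper makes three contributions.

- For every Gaussian symmetric matrix, we bound the density of $\lambda_1(G)$ above $\lambda_1(EG)$ and bound its variance from below. For centred matrices we also bound the upper tail of the norm from below. The GOE attains all three bounds up to logarithms.
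- For geometrically mixing panels with bounded moments and a nondegenerate long-run covariance, we prove a Gaussian approximation for $\|S-T\|$ when $p\to\infty$ and $p\le n^{3/7-\delta}$. The exponent cannot be increased.
- Under those conditions we construct an asymptotically exact test that $T$ is diagonal. It needs no bandwidth, and the series may be dependent under the null hypothesis.

The first result rests on a short argument. By Chebyshev acceleration [13], the norm can be located to relative accuracy $\varepsilon$ from about $\varepsilon^{-1/2}\log p$ matrix–vector products. These reveal only $Q\approx p\,\varepsilon^{-1/2}\log p$ Gaussian coordinates, and $Q$ coordinates cannot detect a change of scale much smaller than $Q^{-1/2}$. Equating $\varepsilon$ with $Q^{-1/2}$ gives the exponent $2/3$.

The principle that a change of measure costs only the coordinates an algorithm reads appears in [17] and [8]. Random matrices were used in the opposite direction, to bound the number of matrix–vector products from below, in [20]. To our knowledge, these ideas have not previously been combined to bound eigenvalue fluctuations.

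Section 2 states the theorems, Section 3 gives the test, and Section 4 discusses what remains open. The proofs occupy Sections 5 and 6.

## 2. Large sample theory

Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Put

$$\omega_p=(p\log p)^{2/3},\qquad p\ge2 .$$

**Theorem 1.** *There is an absolute constant $M$ with the following property. Suppose that $G$ is a real symmetric $p\times p$ matrix with jointly Gaussian entries, and let $a=\lambda_1(EG)$.*

*(i) On $(a,\infty)$ the law of $\lambda_1(G)$ has a density bounded by $M\omega_p/(x-a)$.*

*(ii) We have*

$$\sqrt{\operatorname{Var}\lambda_1(G)}\ \ge\ \frac{E\lambda_1(G)-a}{M\omega_p}.$$

*(iii) If $EG=0$ and $G$ is not identically zero, then $\log\|G\|$ has a density bounded by $M\omega_p$. Moreover, if $\mu$ is a median of $\|G\|$, then*

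$$P\big(\|G\|>(1+\tau)\mu\big)\ge\tfrac1{16}\exp\big(-M\tau^{3/2}p\log p\big),\qquad 0<\tau\le\tfrac1{10}.$$

**Remark 1.** For the GOE with off-diagonal variance one, both $\lambda_1(G)$ and $\|G\|$ equal $2\sqrt p+O(p^{-1/6})$ in $L^2$. The probability in (iii) is then at most $M\exp(-\tau^{3/2}p/M)$. Both facts follow from [14]. Thus every power of $p$ and $\tau$ in Theorem 1 is optimal.

**Remark 2.** The norm of a $p\times n$ matrix $Z$ is the largest eigenvalue of $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. So for a nonzero centred Gaussian panel $Z$, with any dependence across units and dates, $\log\lambda_1(ZZ^\top)$ has a density bounded by $M\omega_{p+n}$.

We next consider panels that need not be Gaussian. For each $n$, let $(z_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^p$, and set

$$T=Ez_tz_t^\top,\qquad S=\frac1n\sum_{t=1}^nz_tz_t^\top .$$

Let $\beta(j)$ be the total variation distance between the joint law of $((z_t)_{t\le0},(z_t)_{t\ge j})$ and the product of its two marginals.

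Let $\Pi$ be either the identity map on matrices or the map $\operatorname{off}$ that sets the diagonal to zero. Put $\Delta_t=\Pi(z_tz_t^\top-T)$. Let $G$ now be the centred Gaussian symmetric matrix with the long-run covariance

$$\operatorname{Cov}(G_{ij},G_{kl})=\sum_{h\in\mathbb Z}E\big[(\Delta_0)_{ij}(\Delta_h)_{kl}\big].$$

Finally, let $h_0(t)=1$ and $h_l(t)=\sqrt2\cos\big(\pi l(t-\frac12)/n\big)$ for $1\le l<n$. Define

$$A_l=\frac1{\sqrt n}\sum_{t=1}^nh_l(t)\Delta_t .$$

Then $A_0=\sqrt n\,\Pi(S-T)$. For $l\ge1$ the weights sum to zero, so $A_l$ can be computed without knowing $T$.

**Theorem 2.** *Suppose that, for constants $K\ge1$, $K_r$ and $\delta>0$ not depending on $n$:*

1) *$E|u^\top z_t|^r\le K_r$ for every unit vector $u$ and every $r\ge1$.*

2) *$\beta(j)\le Kp^Ke^{-j/K}$ for all $j\ge1$.*

3) *For every unit vector $u$, at most $K$ eigenvalues of $\operatorname{Cov}(Gu)$ are smaller than $1/K$.*

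4) *$p\to\infty$ and $p\le n^{3/7-\delta}$.*

*Then, for every fixed $q\ge1$,*

$$\sup_{x_0,\dots,x_{q-1}}\Big|P\big(\|A_l\|\le x_l,\ 0\le l<q\big)-\prod_{l=0}^{q-1}P(\|G\|\le x_l)\Big|\to0. \tag{2.1}$$

**Remark 3.** The exponent $3/7$ is optimal. Take independent $N(0,I)$ observations and let $\Pi$ be the identity. Then $G$ is a GOE matrix, and conditions 1)–3) hold. By [9], when $p\to\infty$ and $p/n\to0$,

$$\lambda_1(A_0)=2\sqrt p+p/\sqrt n+O_P(p^{-1/6}).$$

If also $p/n^{3/7}\to\infty$, the supremum in (2.1) therefore tends to one.

**Remark 4.** For $\Pi=\operatorname{off}$, condition 3) holds whenever the covariance matrix of $(G_{ij})_{i<j}$ is at least $cI$ for a fixed $c>0$. Indeed, then $\operatorname{Cov}(Gu)\succeq c\,(I-2\operatorname{diag}(u_i^2))$.

This covers independent centred series with spectral densities uniformly bounded below. It also covers such series multiplied by a common independent volatility process with unit second moment. The latter series are uncorrelated but dependent.

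**Remark 5.** If $p\le n^{1/5-\delta}$, condition 3) may be replaced by $\sum_{i,j}\operatorname{Var}(G_{ij})\ge p^2/K$. This is proved at the end of Section 6.

## 3. Hypothesis testing

The hypothesis of cross-sectional uncorrelatedness in [18] is

$$H_0:\ T\text{ is diagonal}\qquad\text{versus}\qquad H_1:\ T\text{ is not diagonal}.$$

We leave the variances and the serial dependence unspecified. Take $\Pi=\operatorname{off}$ and fix integers $1\le j<q$. Let $c_n$ be the $j$-th largest of $\|A_1\|,\dots,\|A_{q-1}\|$. Reject $H_0$ when

$$L_n=\sqrt n\,\|\operatorname{off}(S)\|>c_n .$$

For example, $j=1$ and $q=20$ give a test at level five per cent. The use of low-frequency weighted sums as replicates of a statistic is borrowed from [16, 22].

**Proposition 3.1.** *Under the conditions of Theorem 2, $P(L_n>c_n)\to j/q$ under $H_0$. If instead $\|\operatorname{off}(T)\|\big/\sqrt{p\log n/n}\to\infty$, then $P(L_n>c_n)\to1$.*

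*Proof.* By Theorem 1, the distribution function $F$ of $\|G\|$ is continuous. By (2.1), the variables $F(\|A_l\|)$, $0\le l<q$, converge jointly to independent uniform variables. Hence the rank of $\|A_0\|$ is asymptotically uniform. Under $H_0$ we have $L_n=\|A_0\|$, which proves the first claim.

In general $L_n\ge\sqrt n\|\operatorname{off}(T)\|-\|A_0\|$. Every $\|A_l\|$ is $O_P(\sqrt{p\log n})$ by (2.1) and (6.3) below. This proves the second claim. ∎

The same argument, with $\Pi$ the identity, shows that $\{\Sigma:\sqrt n\|S-\Sigma\|\le c_n\}$ covers $T$ with probability tending to $1-j/q$.

## 4. Conclusions and discussion

Theorem 1 shows that the Tracy–Widom exponents are extremal among all Gaussian matrices, up to logarithms. This permits inference on the spectral norm without knowing its limit law, its centring or its scale. Theorem 2 and Proposition 3.1 carry this out for mixing panels under conditions 1)–4).

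We do not know whether the logarithm in Theorem 1 can be removed. For $p$ beyond $n^{3/7}$, Remark 3 shows that a test needs more than a Gaussian approximation. We have not treated the Cramér–von Mises statistic proposed in [18].

## 5. Proof of Theorem 1

The proof has four steps. The first bounds the cost of rescaling a Gaussian matrix that is observed only through matrix–vector products. The second tests the norm with few such products. The third treats symmetric sets, and the fourth removes the symmetry.

In this section $M$ is an absolute constant that may change from line to line. Write

$$G=EG+X(g),\qquad X(g)=\sum_{j=1}^Ng_jB_j .$$

Here the $B_j$ are deterministic symmetric matrices, $N\le p^2$, and $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^N$. Let $v$ be uniform on the unit sphere of $\mathbb R^p$ and independent of $g$.

### 5.1. Step 1: A change of scale along a Krylov sequence

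Put $\mathcal K(X)=(v,Xv,\dots,X^kv)$.

**Lemma 1.** *Let $X$ be a centred Gaussian symmetric $p\times p$ matrix. If $s>0$ and $|s^2-1|\le\frac12$, then for every Borel set $\mathcal B$,*

$$P(\mathcal K(sX)\in\mathcal B)^2\le e^{kp(s^2-1)^2}\,P(\mathcal K(X)\in\mathcal B).$$

*Proof.* Let $Q=kp$. For this proof only, append zero matrices $B_j$ so that $N\ge Q$.

Once $w=X^{i-1}v$ is known, each of the $p$ coordinates of $Xw$ is a linear form in $g$ with known coefficients. Thus $\mathcal K(X)$ is obtained by evaluating $Q$ linear forms in succession, each determined by $v$ and the earlier values.

Apply Gram–Schmidt orthogonalisation to the coefficient vectors as they arise. If a vector lies in the span of the directions already chosen, choose a new orthogonal direction by a fixed measurable rule. This produces orthonormal vectors $e_1,\dots,e_Q$ and numbers $y_j=e_j^\top g$.

By induction, $e_j$ is a function of $(v,y_1,\dots,y_{j-1})$, and the value of the $j$-th form is a function of $(v,y_1,\dots,y_j)$. Hence

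$$\mathcal K(X(g))=\Psi(v,y)$$

for a measurable map $\Psi$ that does not depend on the law of $g$.

Now let $g\sim N(0,s^2I)$. Conditionally on $(v,y_1,\dots,y_{j-1})$, the projection of $g$ onto the orthogonal complement of $e_1,\dots,e_{j-1}$ is an isotropic centred Gaussian vector with variance $s^2$ in that subspace. This follows by induction, because $e_j$ is a conditionally fixed direction in the subspace. Consequently $y\sim N(0,s^2I_Q)$, independently of $v$.

The density of $N(0,s^2I_Q)$ with respect to $N(0,I_Q)$ has second moment

$$\big(1-(s^2-1)^2\big)^{-Q/2}\le e^{Q(s^2-1)^2}.$$

The lemma follows from the Cauchy–Schwarz inequality. ∎

### 5.2. Step 2: Testing the norm, and the tail bound

Let $\phi_k$ be the Chebyshev polynomial of degree $k$. The event

$$\mathcal A(X)=\{\|\phi_k(X)v\|\le1\}$$

is determined by $\mathcal K(X)$. We have $|\phi_k|\le1$ on $[-1,1]$. For $0<\varepsilon\le1$ and $|x|\ge1+\varepsilon$,

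$$|\phi_k(x)|\ge\tfrac12(1+\varepsilon+\sqrt{2\varepsilon})^k\ge\tfrac12e^{k\sqrt\varepsilon}.$$

Also $P(|u^\top v|\le t)\le t\sqrt p$ for every unit vector $u$. Apply this to an eigenvector whose eigenvalue has the largest modulus. For every fixed symmetric $X$ we obtain

$$P_v(\mathcal A(X))=1\ \text{ if }\|X\|\le1,\qquad P_v(\mathcal A(X))\le\eta:=2\sqrt p\,e^{-k\sqrt\varepsilon}\ \text{ if }\|X\|\ge1+\varepsilon. \tag{5.1}$$

To prove the tail bound in (iii), normalise $G$ so that $(1+\tau)\mu=1$. Take

$$\varepsilon=\tau,\qquad s=(1+\tau)^2,\qquad k=\lceil\tau^{-1/2}\log(4\sqrt p)\rceil .$$

Then $\eta\le\frac12$ and $s^2-1\le5\tau\le\frac12$. Since $P(\|sG\|\ge1+\tau)\ge\frac12$, (5.1) gives $P(\mathcal A(sG)^c)\ge\frac14$. It also gives $P(\mathcal A(G)^c)\le P(\|G\|>1)$. By Lemma 1,

$$\tfrac1{16}\le e^{25kp\tau^2}P(\|G\|>1),$$

which is the stated bound.

### 5.3. Step 3: Dilations of symmetric sets

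For a Borel set $C\subset\mathbb R^N$, define

$$J(C)=\frac d{dt}\gamma(tC)\Big|_{t=1}=E\big[\mathbf 1_C(g)(N-\|g\|^2)\big].$$

By the Cauchy–Schwarz inequality,

$$J(C)\le\sqrt{2N\gamma(C)}\le p\sqrt{2\gamma(C)}. \tag{5.2}$$

**Lemma 2.** *For any choice of the $B_j$, the set $C=\{g:\|X(g)\|\le1\}$ satisfies*

$$J(C)\le M\omega_p\,\gamma(C)\log\frac e{\gamma(C)}+Mp^{-2}.$$

*Proof.* Put $F(t)=\gamma(tC)=P(\|X\|\le t)$. This function is smooth and positive for $t>0$. The set $\{(g,t):\|X(g)\|\le t\}$ is convex, and marginals of log-concave functions are log-concave [19]. Hence $\log F$ is concave.

Choose $\varepsilon=1/(8\omega_p)$ and $k=\lceil13\,\varepsilon^{-1/2}\log p\rceil$. Then $kp\varepsilon^2\le1$ and $\eta\le2p^{-12}$.

Apply Lemma 1 to the matrix $(1+2\varepsilon)X$ with $s=(1+2\varepsilon)^{-1}$. Here $|s^2-1|\le4\varepsilon\le\frac12$. Using (5.1), we get

$$F(1)^2\le P(\mathcal A(X))^2\le e^{16}P\big(\mathcal A((1+2\varepsilon)X)\big)\le e^{16}\big[F(1-\varepsilon/2)+\eta\big],$$

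because $(1+\varepsilon)/(1+2\varepsilon)\le1-\varepsilon/2$.

If $F(1)^2<2e^{16}\eta$, then $\gamma(C)\le Mp^{-6}$, and (5.2) gives $J(C)\le Mp^{-2}$.

Otherwise $F(1-\varepsilon/2)\ge F(1)^2/(2e^{16})$. Concavity of $\log F$ then gives

$$\frac{J(C)}{F(1)}=(\log F)'(1)\le\frac2\varepsilon\log\frac{F(1)}{F(1-\varepsilon/2)}\le\frac2\varepsilon\log\frac{2e^{16}}{F(1)}.\qquad∎$$

Applied to $X/t$, Lemma 2 gives $tF'(t)\le M\omega_p$ for all $t>0$. A centred Gaussian matrix that is not identically zero vanishes with probability zero. This completes the proof of (iii).

### 5.4. Step 4: One-sided sets and arbitrary means

For a positive definite matrix $D$, let $C=C_D=\{g:X(g)\preceq D\}$. We claim that

$$J(C_D)\le M\omega_p. \tag{5.3}$$

Let $g'$ be an independent copy of $g$. Then $U=(g+g')/\sqrt2$ and $V=(g-g')/\sqrt2$ are independent standard Gaussian vectors. Since

$$N-\|V\|^2=\tfrac12(N-\|g\|^2)+\tfrac12(N-\|g'\|^2)+g^\top g',$$

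we have

$$E\big[\mathbf 1_C(g)\mathbf 1_C(g')(N-\|V\|^2)\big]=\gamma(C)J(C)+\|E[g\mathbf 1_C(g)]\|^2\ge\gamma(C)J(C). \tag{5.4}$$

Put $D_U=\sqrt2D-X(U)$. Both $g$ and $g'$ lie in $C$ exactly when $V$ lies in

$$C^U=\{V:-D_U\preceq X(V)\preceq D_U\}.$$

So the left side of (5.4) equals $E\,J(C^U)$, and $E\,\gamma(C^U)=\gamma(C)^2$.

The set $C^U$ is empty unless $D_U\succeq0$. The values of $U$ for which $D_U$ is positive semidefinite and singular form a null set, since each ray from the origin contains at most one of them. If $D_U$ is positive definite, then

$$C^U=\{V:\|D_U^{-1/2}X(V)D_U^{-1/2}\|\le1\},$$

and Lemma 2 applies. Jensen's inequality for the concave function $u\log(e/u)$ now yields

$$\gamma(C)J(C)\le M\omega_p\,\gamma(C)^2\log\frac e{\gamma(C)^2}+Mp^{-2}.$$

This proves (5.3) when $\gamma(C)\ge p^{-2}$. When $\gamma(C)<p^{-2}$, it follows from (5.2).

Now let $x>a$ and $h>0$. Put $D=xI-EG$ and $t=1+h/(x-a)$. Since $D\succeq(x-a)I$, we have $D+hI\preceq tD$. Also $sC_D=C_{sD}$ for $s>0$. Therefore

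$$P(x<\lambda_1(G)\le x+h)\le\gamma(tC_D)-\gamma(C_D)=\int_1^tJ(C_{sD})\,\frac{ds}s\le\frac{M\omega_ph}{x-a}.$$

This proves (i).

For (ii), let $d=E\lambda_1(G)-a$ and $\sigma^2=\operatorname{Var}\lambda_1(G)$. We may assume $\sigma<d/4$. The interval $[E\lambda_1-2\sigma,E\lambda_1+2\sigma]$ then lies to the right of $a+d/2$, and it has probability at least $3/4$. By (i), $3/4\le8M\omega_p\sigma/d$. This completes the proof of Theorem 1. ∎

## 6. Proof of Theorem 2

We first replace the largest eigenvalue by a smooth function. Theorem 1 controls the error of this replacement. We then interpolate between the panel and the Gaussian matrix, a method used for entrywise maxima of time series in [25].

Constants $M$ may now depend on $q$ and on the constants in 1)–4), and $n$ is taken large. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event is *overwhelming* if its complement has negligible probability. Fix

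$$\epsilon=\delta/20,\qquad m=\lceil n^\epsilon\rceil,\qquad\kappa=n^{-2\epsilon}p^{-1/6},\qquad b=n^{-3\epsilon}p^{-1/2}.$$

Then $b\le\kappa$ and $n^{2\epsilon-1/2}=o(b)$, and $\beta(m)$ is negligible.

### 6.1. Step 1: A smooth substitute for the largest eigenvalue

We use the barrier of [4, 21]. For symmetric $Y$, let $\Lambda_b(Y)$ be the unique $w>\lambda_1(Y)$ with

$$\operatorname{tr}(wI-Y)^{-1}=1/b .$$

It is a smooth function of $Y$. The function $w\mapsto1/\operatorname{tr}(wI-Y)^{-1}$ is increasing and concave, being a multiple of a harmonic mean. It tends to zero as $w\downarrow\lambda_1$. Its inverse is therefore convex, and

$$2\Lambda_b-\Lambda_{2b}\le\lambda_1\le\Lambda_b\le\Lambda_{2b}\le\lambda_1+2pb. \tag{6.1}$$

With $R=(\Lambda_b(Y)I-Y)^{-1}$ and $\Theta\succeq0$, put

$$\zeta(Y,\Theta)=b\,\|R^{1/2}\Theta R^{1/2}\|+\frac{\operatorname{tr}(R^2\Theta)}{\operatorname{tr}R^2}.$$

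This is subadditive and positively homogeneous in $\Theta$. Since $\|R\|\le1/b$, we have $\zeta(Y,I)\le2$. Say that $\Theta$ *dominates* $H$ if $-\Theta\preceq H\preceq\Theta$.

**Lemma 3.** *Suppose that $\Theta$ dominates $H,H_1,H_2,H_3$.*

*(a) For $j=1,2,3$, $\ |\partial^j\Lambda_b(Y)[H_1,\dots,H_j]|\le Mb^{1-j}\zeta(Y,\Theta)^j$.*

*(b) If $\zeta(Y,\Theta)\le b/50$, then for every $\Theta_0\succeq0$,*

$$\tfrac12\zeta(Y,\Theta_0)\le\zeta(Y+H,\Theta_0)\le2\zeta(Y,\Theta_0).$$

*Proof.* Let primes denote derivatives along $Y+sH$. Write $\zeta=\zeta(Y+sH,\Theta)$ and $\tilde H=H-\Lambda_b'I$, so that $R'=R\tilde HR$. Differentiating $\operatorname{tr}R=1/b$ three times gives

$$\begin{aligned}
\Lambda_b'\operatorname{tr}R^2&=\operatorname{tr}(R^2H),\\
\Lambda_b''\operatorname{tr}R^2&=2\operatorname{tr}(R^2\tilde HR\tilde H),\\
\Lambda_b'''\operatorname{tr}R^2&=6\operatorname{tr}(R^2\tilde HR\tilde HR\tilde H)-6\Lambda_b''\operatorname{tr}(R^3\tilde H).
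\end{aligned} \tag{6.2}$$

The first line gives $|\Lambda_b'|\le\zeta$. Hence $\tilde\Theta=\Theta+\zeta I$ dominates $\tilde H$, and $\zeta(Y+sH,\tilde\Theta)\le3\zeta$. Write $\tilde H=\tilde\Theta^{1/2}W\tilde\Theta^{1/2}$ with $\|W\|\le1$. Then

$$|\operatorname{tr}(R^2\tilde H(R\tilde H)^i)|\le(3\zeta)^{i+1}b^{-i}\operatorname{tr}R^2,\qquad|\operatorname{tr}(R^3\tilde H)|\le3\zeta b^{-1}\operatorname{tr}R^2 .$$

This proves (a) for equal directions. Polarisation gives the general case.

For (b), let $\zeta_0=\zeta(Y+sH,\Theta_0)$. We have $\pm R'\preceq(3\zeta/b)R$. So the logarithmic derivatives of $\|\Theta_0^{1/2}R\Theta_0^{1/2}\|$ and $\operatorname{tr}R^2$ are bounded in modulus by $3\zeta/b$ and $6\zeta/b$. Furthermore,

$$|(\operatorname{tr}R^2\Theta_0)'|\le2\|R\Theta_0^{1/2}\|_F\,\|R\tilde\Theta^{1/2}\|_F\,\|\tilde\Theta^{1/2}R\Theta_0^{1/2}\|\le6\zeta\zeta_0b^{-1}\operatorname{tr}R^2 .$$

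Thus $|\zeta_0'|\le15\zeta\zeta_0/b$ for almost every $s$. Taking $\Theta_0=\Theta$ shows that $\zeta\le b/35$ on $[0,1]$. For general nonzero $\Theta_0$, $\log\zeta_0$ then changes by at most $15/35<\log2$. ∎

### 6.2. Step 2: Removing the smoothing for the Gaussian matrix

For a unit vector $u$, the variable $u^\top\Delta_tu$ has bounded moments. The covariance inequality for mixing sequences bounds its covariance at lag $j\ne0$ by $M\min(1,\beta(|j|)^{1/2})$. Hence $\operatorname{Var}(u^\top Gu)\le M\log n$. A $\frac14$-net of the sphere with at most $9^p$ points gives

$$E\|G\|\le M\sqrt{p\log n}. \tag{6.3}$$

Condition 3) gives $E\|G\|_F^2\ge p^2/(2K)$. Any nonzero centred Gaussian vector $\xi$ satisfies

$$P(\|\xi\|^2\le t^2E\|\xi\|^2)\le e\,E\exp\Big(-\frac{\|\xi\|^2}{t^2E\|\xi\|^2}\Big)\le e\,(1+2t^{-2})^{-1/2}\le2t .$$

Since $p\|G\|^2\ge\|G\|_F^2$, it follows that $P(\|G\|\le n^{-\epsilon}\sqrt p)\le Mn^{-\epsilon}$. Theorem 1(iii) now yields

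$$\sup_xP\big(\big|\|G\|-x\big|\le2\kappa\big)\le Mn^{-\epsilon}+\frac{M\omega_p\kappa}{n^{-\epsilon}\sqrt p}\to0. \tag{6.4}$$

We next show that

$$P\big(\Lambda_{2b}(G)>\lambda_1(G)+\kappa\big)\to0. \tag{6.5}$$

Write $G=\sum_kg_kB_k$. Then $\Sigma(u):=\sum_kB_kuu^\top B_k$ equals $\operatorname{Cov}(Gu)$ for deterministic $u$. Let $R_i$ and $u_i$ be the eigenvalues and eigenvectors of $(\Lambda_{2b}(G)I-G)^{-1}$. Put $\rho_i=R_i^2/\sum_jR_j^2$ and $r_i=\min(R_i,1/\kappa)$.

Gaussian integration by parts and (6.2) give

$$E\|G\|\ge E\,\partial\Lambda_{2b}(G)[G]=E\sum_k\partial^2\Lambda_{2b}(G)[B_k,B_k]\ge2E\sum_i\rho_i\sum_{j\ne i}r_j\,u_j^\top\Sigma(u_i)u_j .$$

By condition 3), $K\Sigma(u_i)$ is at least $I$ minus a projection of rank at most $K$. The inner sum is therefore at least $K^{-1}\big(\sum_jr_j-(K+1)/\kappa\big)$. Hence

$$E\sum_jr_j\le M\big(\sqrt{p\log n}+1/\kappa\big)=o(1/b).$$

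On the event in (6.5), every $R_j$ is less than $1/\kappa$, so $\sum_jr_j=1/(2b)$. Markov's inequality proves (6.5). The same holds for $-G$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $\mathbf Y=(Y_0,\dots,Y_{q-1})$, define

$$\Phi^-(\mathbf Y)=\prod_{l,\pm}\chi\Big(\frac{\Lambda_b(\pm Y_l)-x_l}\kappa+1\Big),\qquad\Phi^+(\mathbf Y)=\prod_{l,\pm}\chi\Big(\frac{(2\Lambda_b-\Lambda_{2b})(\pm Y_l)-x_l}\kappa\Big).$$

By (6.1), $\Phi^-\le\mathbf 1\{\|Y_l\|\le x_l\text{ for all }l\}\le\Phi^+$.

Let $\mathbf G$ consist of $q$ independent copies of $G$, independent of the panel. Outside the events in (6.4) and (6.5) for the matrices $\pm G_l$, we have $\Phi^+(\mathbf G)=\Phi^-(\mathbf G)$. With $\mathbf A=(A_0,\dots,A_{q-1})$, it therefore suffices to prove, uniformly in the $x_l$, that

$$E\Phi(\mathbf A)-E\Phi(\mathbf G)\to0\qquad\text{for }\Phi=\Phi^\pm. \tag{6.6}$$

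### 6.3. Step 3: A bound along the interpolation

For a tuple $\mathbf Y$, let $\zeta(\mathbf Y,\Theta)$ be the maximum of $\zeta(\pm Y_l,\Theta)$ over $l$, both signs, and both levels $b$ and $2b$. A tuple is dominated by $\Theta$ if each of its components is. Lemma 3(b) then holds for tuples. Since $b\le\kappa$, Lemma 3(a) gives, in directions dominated by $\Theta$,

$$|\partial^j\Phi(\mathbf Y)|\le M\kappa^{-1}b^{1-j}\zeta(\mathbf Y,\Theta)^j,\qquad j=1,2,3. \tag{6.7}$$

The matrix $\Delta_t$ is dominated by

$$\Theta_t=z_tz_t^\top+\big(2\|T\|+\max_iz_{it}^2\big)I .$$

For deterministic $Y$, both terms of $\zeta(Y,z_tz_t^\top)$ are convex combinations of squares $(u^\top z_t)^2$ with $\|u\|=1$. By condition 1), the event

$$\zeta(\mathbf Y,\Theta_t)\le n^\epsilon \tag{6.8}$$

is thus overwhelming, uniformly over deterministic $\mathbf Y$.

We need such a bound when $\mathbf Y$ depends on the panel. Put $\mathbf H_t=n^{-1/2}(h_l(t)\Delta_t)_{l<q}$, so that $\mathbf A=\sum_t\mathbf H_t$. For $0\le\theta\le\pi/2$, define

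$$\mathbf Y_\theta=\sin\theta\,\mathbf A+\cos\theta\,\mathbf G,\qquad\mathbf U_t=\sum_{|s-t|\le m}\mathbf H_s,\qquad\mathbf V_t=\sum_{|s-t|\le2m}\mathbf H_s ,$$

with all indices in $\{1,\dots,n\}$.

We will use the following decoupling fact. Consider a block of consecutive observations, together with all observations at distance more than $m$ from it. Their joint law is within $3\beta(m)$, in total variation, of the law in which the block is independent of the rest. To see this, separate the left part, the block and the right part at a cost of $2\beta(m)$, and then rejoin the outer parts.

**Lemma 4.** *With overwhelming probability, $\zeta(\mathbf Y_\theta,\Theta_t)\le4n^\epsilon$ for all $t\le n$ and all $\theta$.*

*Proof.* Take a grid $0=\theta_0<\theta_1<\dots$ of $[0,\pi/2]$ with mesh at most $n^{-3}$ and $O(n^3)$ points. By decoupling and (6.8), with overwhelming probability,

$$\zeta(\mathbf Y_{\theta_i}-\sin\theta_i\,\mathbf U_t,\Theta_t)\le n^\epsilon\qquad\text{for all }i,t. \tag{6.9}$$

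Also $\|A_l\|,\|G_l\|\le n$ with overwhelming probability. On these events we show by induction that $\max_t\zeta(\mathbf Y_{\theta_i},\Theta_t)\le2n^\epsilon$. For $i=0$ this follows from (6.9).

Assume the bound at $\theta_i$. For $\theta\in[\theta_i,\theta_{i+1}]$, the difference $\mathbf Y_\theta-\mathbf Y_{\theta_i}$ is dominated by $2n^{-2}I$. Lemma 3(b) gives $\max_t\zeta(\mathbf Y_\theta,\Theta_t)\le4n^\epsilon$ on this interval.

Next, $\mathbf U_t$ is dominated by $\Theta=\sqrt{2/n}\sum_{|s-t|\le m}\Theta_s$, and

$$\zeta(\mathbf Y_{\theta_{i+1}},\Theta)\le Mn^{2\epsilon-1/2}\le b/50 .$$

Lemma 3(b) and (6.9) now give $\zeta(\mathbf Y_{\theta_{i+1}},\Theta_t)\le2n^\epsilon$. This closes the induction. ∎

### 6.4. Step 4: From the panel to the Gaussian matrix

Primes now denote independent copies, and we write $\mathbf Y=\mathbf Y_\theta$. Gaussian integration by parts gives

$$\frac d{d\theta}E\Phi(\mathbf Y)=\cos\theta\sum_tE\,\partial\Phi(\mathbf Y)[\mathbf H_t]-\sin\theta\cos\theta\,E\,\partial^2\Phi(\mathbf Y)[\mathbf G',\mathbf G']. \tag{6.10}$$

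By (6.7) with $\Theta$ a multiple of $I$, all derivatives below have second moments bounded by a power of $n$. Exceptional events and decoupling therefore contribute only negligible errors.

Let $\Theta=\sqrt{2/n}\sum_{|s-t|\le2m}(\Theta_s+\Theta_s')$. By Lemma 4 and (6.8), $\zeta(\mathbf Y,\Theta)\le Mn^{2\epsilon-1/2}$ with overwhelming probability. On that event, consider any point whose difference from $\mathbf Y$ is dominated by $\Theta$. By Lemma 3(b) and (6.7), every third derivative of $\Phi$ at that point, in directions dominated by $\Theta$, is $O(\varrho)$, where

$$\varrho=\kappa^{-1}b^{-2}n^{6\epsilon-3/2}.$$

Taylor's formula thus gives

$$E\,\partial\Phi(\mathbf Y)[\mathbf H_t]=E\,\partial\Phi(\mathbf Y-\sin\theta\,\mathbf U_t)[\mathbf H_t]+\sin\theta\,E\,\partial^2\Phi(\mathbf Y-\sin\theta\,\mathbf V_t)[\mathbf H_t,\mathbf U_t]+O(\varrho).$$

The first term on the right is negligible, by decoupling and $E\mathbf H_t=0$. In the second, decoupling replaces $(\mathbf H_t,\mathbf U_t)$ by $(\mathbf H_t',\mathbf U_t')$. We may then move the base point back to $\mathbf Y$ at a further cost $O(\varrho)$. Summing over $t$,

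$$\sum_tE\,\partial\Phi(\mathbf Y)[\mathbf H_t]=\sin\theta\sum_{|s-t|\le m}E\,\partial^2\Phi(\mathbf Y)[\mathbf H_t',\mathbf H_s']+O(n\varrho). \tag{6.11}$$

Let $\partial_l$ denote differentiation in $Y_l$, and put $c_{lk}(j)=E\,\partial_l\partial_k\Phi(\mathbf Y)[\Delta_0',\Delta_j']$. By (6.7) and (6.8), $|c_{lk}(j)|\le Mn^{2\epsilon}/(\kappa b)$. By stationarity, the double sum in (6.11) equals

$$\sum_{l,k}\sum_{|j|\le m}c_{lk}(j)\,\frac1n\sum_{t:\,1\le t,\,t+j\le n}h_l(t)h_k(t+j).$$

The weights satisfy $n^{-1}\sum_th_l(t)h_k(t)=\delta_{lk}$. They are bounded and have increments $O(1/n)$. So the last average is $\delta_{lk}+O(m/n)$.

By the definition of $G$,

$$E\,\partial^2\Phi(\mathbf Y)[\mathbf G',\mathbf G']=\sum_l\sum_{j\in\mathbb Z}c_{ll}(j),$$

and the terms with $|j|>m$ have a negligible sum by condition 2). The second-order terms in (6.10) therefore cancel up to $O(n^{4\epsilon-1}/(\kappa b))=O(n\varrho)$. Integrating over $\theta$, we obtain

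$$|E\Phi(\mathbf A)-E\Phi(\mathbf G)|\le Mn\varrho=Mn^{14\epsilon}\frac{p^{7/6}}{\sqrt n}\le Mn^{7\delta/10-7\delta/6}\to0 .$$

This proves (6.6) and Theorem 2. ∎

For Remark 5, take $b=\kappa/(2p)$ instead. The bound (6.4) used only a lower bound on $E\|G\|_F^2$, and (6.5) now follows directly from (6.1). The relations $b\le\kappa$ and $n^{2\epsilon-1/2}=o(b)$ still hold. Finally, $n\varrho=4n^{12\epsilon}p^{5/2}/\sqrt n\to0$ when $p\le n^{1/5-\delta}$.
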